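\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\gen{{\rm Gen}}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\Var{\operatorname{Var}}
\def\eps{\varepsilon}
\def\ii{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bf\large A Gaussian Law at Typical Weights for

Expansive Context-free Grammars}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
When the generating function of a context-free grammar can be computed, as Fu did for peaks and double descents, limit laws follow from the formula. We prove a limit law that needs no formula. It applies to every grammar with polynomial rules and nonnegative coefficients whose generating function has a finite radius of convergence. If a statistic of the grammar is given the weight $q$, then on the scale $\sqrt n$ its distribution tends to a Gaussian law, possibly degenerate, with convergence in measure with respect to $q$. The grammar need not be homogeneous or strongly connected, and the radius of convergence need not be smooth in $q$. An example shows that convergence in measure cannot be replaced by convergence almost everywhere. For strongly connected grammars and aperiodic integer statistics we also obtain a local limit theorem. Finally, for a homogeneous strongly connected grammar, at any weight where the generating functions blow up at their natural rates, either the variance is superlinear or the limit is Gaussian.

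\section{Introduction}

The aim of this paper is to find the limiting distribution of the statistics generated by a context-free grammar when the generating function cannot be computed. In the sense of Chen \cite{Chen93,Chen26}, a grammar is a set of substitutions
\[
G\colon\quad x_i\rightarrow P_i=\sum_a c_{i,a}x^a\qquad(1\le i\le d),
\]
where $x^a=x_1^{a_1}\cdots x_d^{a_d}$. Its formal derivative is $D=\sum_iP_i\,\partial/\partial x_i$, and we write $\gen(U,t)=\sum_nD^n(U)t^n/n!$. Our starting point is the following result.

\begin{thm}[Fu \cite{Fu}]\label{fu}
For the grammar $x\to xy$, $y\to xz$, $z\to zw$, $w\to xz$, the coefficient of $x^iy^jz^{i+1}w^{n-2i-j}$ in $D^n(z)$ counts permutations on $[n]$ with $i$ exterior peaks and $j$ proper double descents. With $\delta=\sqrt{(w+y)^2-4xz}$,
\[
\gen(z,t)=\frac{2z\delta e^{(w-y+\delta)t/2}}{w+y+\delta-(w+y-\delta)e^{\delta t}}.
\]
\end{thm}

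The dominant pole of this function moves analytically with the variables, so the method of Bender \cite{Bender} gives a Gaussian law. But the formula rests on the two constants $w-y$ and $\delta$ of the grammar, and one cannot expect such a structure in general. We shall see in Section 5 that every polynomial vector field on a simplex which points inward along the boundary arises from a grammar.

For strongly connected positive systems of algebraic equations, Drmota \cite{Drmota} proved a general Gaussian law. A grammar corresponds to a system of differential equations, and here the limit theorems known to us concern special classes. Bergeron, Flajolet and Salvy \cite{BFS} treated increasing trees governed by one equation. Hwang, Chern and Duh treated recurrences of Eulerian type.

\begin{thm}[Hwang, Chern and Duh \cite{HCD}]
Let $A_n(q)$ be nonzero polynomials with nonnegative coefficients such that
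$A_n=(\alpha n+\gamma)A_{n-1}+\beta(1-q)A_{n-1}'$
for polynomials $\alpha,\beta,\gamma$ in $q$. If $\alpha(1)$, $\alpha(1)+2\beta(1)$ and an explicit variance constant are positive, then the coefficients of $A_n$ are asymptotically normal.
\end{thm}

Balanced P\'olya urns are grammars with all variables set to $1$; see Flajolet, Dumas and Puyhaubert \cite{FDP}. Their limit theory, developed in general form by Janson \cite{Janson}, shows that the Gaussian law can fail for very simple grammars.

\begin{thm}[Janson \cite{Janson}; see also \cite{MN}]\label{cyc}
For the grammar $x_i\to x_ix_{i+1}$, with indices modulo $d$, choose a monomial of $D^n(x_1)$ with probability proportional to its coefficient. After standardization, its exponent vector is asymptotically normal for $2\le d\le6$, and has no limit law for $d\ge7$.
\end{thm}

We show that failures of this kind are confined to exceptional values of the variables. Throughout the paper, the $P_i$ are polynomials with nonnegative real coefficients, and some of them may be zero. We fix a polynomial $Q$ with nonnegative coefficients and discard the variables that occur in no $D^n(Q)$.

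A {\it rule} is a pair $(i,a)$ with $c_{i,a}>0$. A variable is {\it reachable} from $x_i$ if it occurs in $D^n(x_i)$ for some $n\ge0$. We call $G$ {\it strongly connected} if the variables with $P_i\ne0$ are reachable from one another. A variable $x_j$ is {\it expansive} if $x_j^2$ divides a monomial of some $D^k(x_j)$, and $G$ is {\it expansive} if it has such a variable. By Lemma \ref{growth}, this just says that $\gen(Q,t)$ is not entire.

A {\it weight} is a point $x\in(0,\infty)^d$. Choose a term of $D^n(Q)$ with probability proportional to its value at $x$, and let $X_n$ be its exponent vector. For a fixed $h\in\mathbb R^d$ we study the statistic $Z_n=\ip h{X_n}$. The {\it increment} of the rule $(i,a)$ is $\ip ha-h_i$. Fix any weight $p$ and put
\[
x(s)=(p_1e^{sh_1},\ldots,p_de^{sh_d}),
\]
so that the statistic is marked by $q=e^s$. For instance, $p=(1,\ldots,1)$ and $h=(1,0,\ldots,0)$ give the polynomials $D^n(Q)(q,1,\ldots,1)$. Our main result is as follows.

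\begin{thm}\label{main}
Let $G$ be expansive. Then the limit
\[
f(s)=\lim_{n\to\infty}\frac1n\log\frac{D^n(Q)(x(s))}{n!}
\]
exists and is a finite convex function, so that $f''(s)$ exists almost everywhere. At the weight $x(s)$ we have, for every real $u$,
\[
\frac{\Var Z_n}{n}\longrightarrow f''(s),\qquad
\E\exp\Big(u\,\frac{Z_n-\E Z_n}{\sqrt n}\Big)\longrightarrow e^{u^2f''(s)/2},
\]
in Lebesgue measure on every bounded interval of $s$. If $G$ is also strongly connected and the increments are not all equal, then $f''(s)>0$ wherever it exists.
\end{thm}

Thus, on a bounded interval, the law of $(Z_n-\E Z_n)/\sqrt n$ is close to a Gaussian law outside a set of $s$ whose measure tends to zero. Since $p$ and $h$ are arbitrary, Fubini's theorem gives the same conclusion for the joint distribution of all the exponents, in measure on compact sets of weights. We can also estimate individual coefficients.

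\begin{thm}\label{local}
Let $G$ be expansive and strongly connected. Let $h\in\mathbb Z^d$, and assume that the differences of the increments have greatest common divisor $1$. Then, at the weight $x(s)$,
\[
\sup_{k\in\mathbb Z}\left|\sqrt n\,\PP(Z_n=k)-\frac{1}{\sqrt{2\pi f''(s)}}\exp\Big(-\frac{(k-\E Z_n)^2}{2nf''(s)}\Big)\right|\longrightarrow0
\]
in measure on every bounded interval of $s$.
\end{thm}

These two theorems make no assertion at a prescribed weight, and Theorem \ref{cyc} shows why. Even convergence almost everywhere fails in the generality of Theorem \ref{main}; see Theorem \ref{sharp}. Under further hypotheses, Theorem \ref{regular} gives a criterion at a prescribed weight.

The proof of Theorem \ref{main} does not analyze the singularity of the generating function. Convexity bounds the variance from above, on average over $s$. We show that the small subtrees of a derivation already attain this bound for almost every $s$. This determines the second derivative of the cumulant generating function, and hence the limit law.

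In Section 2 we study the radius of convergence and define the variance carried by small subtrees. In Section 3 we prove that it equals $f''$ almost everywhere. Section 4 contains the proofs of Theorems \ref{main} and \ref{local}. Section 5 deals with individual weights.

\section{The Generating Functions}

In this section, we collect the properties of the generating functions that hold for all grammars. Let $L\ge1$ bound the degrees of the $P_i$. Write $g_i(t;x)$ for $\gen(x_i,t)$ at the weight $x$, and $g=(g_1,\ldots,g_d)$. Products, exponentials and logarithms of vectors are taken coordinatewise.

By the Leibniz formula, $\gen(U,t)=U(g(t;x))$ for every polynomial $U$. Hence
\begin{equation}\label{flow}
g'=P(g),\qquad g(t+t';x)=g(t';g(t;x)).
\end{equation}
If $U$ has nonnegative coefficients and $x^a$ divides a monomial of $D^k(U)$, then
\begin{equation}\label{dom}
\frac{d^k}{dt^k}\gen(U,t)\ge c\,g(t;x)^a\quad\text{coefficientwise},
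\end{equation}
where $c>0$ is continuous in $x$. So the radius of convergence $\rho=\rho(x)$ of $\gen(Q,t)$ is the least of the radii $\rho_i$ of the $g_i$. Since all coefficients are nonnegative, \eqref{flow} gives
\begin{equation}\label{radius}
\rho(g(t;x))=\rho(x)-t\qquad(0\le t<\rho(x)).
\end{equation}
Let $\mathcal C$ be the set of $i$ such that $x_i$ is reachable from an expansive variable.

\begin{lem}\label{growth}
We have $\rho>0$, and $\rho<\infty$ if and only if $G$ is expansive. In that case:
\begin{enumerate}
\item[(i)] $(D^n(Q)/n!)^{1/n}\to1/\rho$ at every weight.
\item[(ii)] $F(\xi)=-\log\rho(e^\xi)$ is convex. Its subgradients $m$ satisfy $m_i\ge0$, $\sum m_i\le L$, and $m_i=0$ for $i\notin\mathcal C$.
\item[(iii)] There is a constant $A$ such that $g_i(t;x)=O((\rho-t)^{-A})$ for $i\in\mathcal C$ and $0\le t<\rho$, locally uniformly in $x$.
\end{enumerate}
\end{lem}

\begin{proof}
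The degree of $D^n(x_j)$ is at most $1+Ln$, so $D^{n+1}(x_j)\le C(n+1)D^n(x_j)$ at the weight $x$. Thus $\rho>0$. Here and below the constants are locally uniform in $x$.

Let $x_j$ be expansive, with $k$ as in the definition, and let $b_n=[t^n]g_j>0$. By \eqref{dom}, $(n+m+k)^kb_{n+m+k}\ge cb_nb_m$. Together with $b_{n+1}\le Cb_n$, this gives
\[
\log b_{n+m}\ge\log b_n+\log b_m-k\log(n+m)-C'\qquad(n,m\ge1).
\]
By de Bruijn and Erd\H os \cite{dBE}, Fekete's lemma remains valid with an increasing error term $\phi(n+m)$ such that $\sum\phi(n)/n^2<\infty$. Hence $b_n^{1/n}\to1/\rho_j$. Iterating the inequality with $m=n$ yields
$-\log\rho_j\ge(\log b_n-k\log n-C'')/n$. Therefore
\begin{equation}\label{poly}
\rho_j<\infty,\qquad b_n=O(n^k\rho_j^{-n}).
\end{equation}

Conversely, suppose that $\rho<\infty$. Among the $j$ with $\rho_j=\rho$, choose one with the fewest reachable variables. Divide these variables into those from which $x_j$ is reachable and the others. The others have larger radii. If $x_j$ were not expansive, the polynomials $P_i$ of the first class would have degree at most one in the variables of that class. The corresponding $g_i$ would solve a linear system with coefficients analytic in a disc of radius greater than $\rho$, which is impossible. So $\rho$ is the minimum of $\rho_j$ over the expansive variables. In particular, it depends only on the $x_i$ with $i\in\mathcal C$.

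Now (i) follows from \eqref{dom} and $b_n^{1/n}\to1/\rho_j$. Thus $F$ is a limit of convex functions with gradients $\E X_n/n$, which gives (ii). Finally, (iii) follows from \eqref{dom} and \eqref{poly}.
\end{proof}

From now on $G$ is expansive. Note that $f(s)=F(\log p+sh)$. We write $\mu(s)$ for the right derivative of $f$, and $f''=\mu'$.

A {\it derivation} of length $N$ from $U$ is obtained by choosing a monomial of $U$ and then, $N$ times, replacing one factor $x_i$ by $x^a$ for a rule $(i,a)$. Its value is the final monomial $x^X$ times the product of the coefficients used. The values of these derivations sum to $D^N(U)$. Put $Z=\ip hX$. For $0<\tau<1$, let $\PP_{i,\tau}$ be the Boltzmann law \cite{DFLS} on derivations from $x_i$, in which the probability is proportional to the value times $(\tau\rho)^N/N!$. Thus
\[
\E_{i,\tau}\big(e^{\ip\theta X}\zeta^N\big)=\frac{g_i(\zeta\tau\rho;xe^\theta)}{g_i(\tau\rho;x)}.
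\]

Let $0\le\tau<\tau'<1$. To {\it cut} a derivation with law $\PP_{i,\tau'}$ at $\tau$, choose $K$ from the binomial law with parameters $N$ and $1-\tau/\tau'$, and let $x^M$ be the monomial reached after $K$ steps. Then $|M|=\sum M_j\le1+LN$. By \eqref{flow}, given $(K,M)$, the vector $(X,N-K)$ is a sum of independent vectors, of which $M_j$ are distributed as $(X,N)$ under $\PP_{j,\tau}$. These are the small subtrees mentioned in the introduction. The matrix
\[
T(\tau',\tau)=(\E_{i,\tau'}M_j)_{i,j}
\]
is the Jacobian matrix of the flow \eqref{flow} from time $\tau\rho$ to time $\tau'\rho$, in logarithmic coordinates. In particular, it is invertible.

For a subgradient $m\in\partial F(\log x)$, we call the family of row vectors $\nu(\tau)=m\,T(\tau,0)^{-1}$ a {\it profile} at $x$. Since $F$ is convex, $m$ is a subgradient if and only if $\rho(xe^\theta)\le\rho-\rho\ip m\theta+o(|\theta|)$. The flow is a local diffeomorphism, so by \eqref{radius} this is equivalent to
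\begin{equation}\label{sub}
\rho\big(g(\tau\rho;x)e^\theta\big)\le(1-\tau)\rho-\rho\ip{\nu(\tau)}\theta+o(|\theta|).
\end{equation}
Hence the vectors $\nu(\tau)$ form the compact convex set
\[
\mathcal N(\tau)=(1-\tau)\,\partial F(\log g(\tau\rho;x)).
\]
Every profile vanishes outside $\mathcal C$ and satisfies
\begin{gather}
0\le\nu_i(\tau)\le L(1-\tau),\qquad \nu(\tau)=\nu(\tau')T(\tau',\tau),\label{prof1}\\
\sum_i\nu_i(\tau)\E_{i,\tau}N=\tau,\qquad\sum_i\nu_i(\tau)\E_{i,\tau}Z=\ip mh.\label{prof2}
\end{gather}
The first identity in \eqref{prof2} is obtained from \eqref{radius} and \eqref{sub} by moving along the flow in both directions. The other relations follow from Lemma \ref{growth} and the definition. If $x=x(s)$ and $f$ is differentiable at $s$, then $\ip mh=\mu(s)$.

For real $\lambda$, define
\[
S_\nu(\tau,\lambda)=\sum_i\nu_i(\tau)\Var_{i,\tau}(Z-\lambda N).
\]
By \eqref{prof1} and the law of total variance,
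\begin{equation}\label{total}
S_\nu(\tau',\lambda)-S_\nu(\tau,\lambda)=\sum_i\nu_i(\tau')\Var_{i,\tau'}\E(Z-\lambda N\mid K,M).
\end{equation}
So $S_\nu(\tau,\lambda)$ increases with $\tau$, and for the same reason so does $\sum_i\nu_i(\tau)\Var_{i,\tau}N$. When $f$ is differentiable at $s$, we put
\[
S_\nu=\lim_{\tau\to1}S_\nu(\tau,\mu(s))\in[0,\infty].
\]

\begin{lem}\label{upper}
If $f''(s)$ exists, then $S_\nu\le f''(s)$ for every profile at $x(s)$.
\end{lem}

\begin{proof}
Let $t=\tau\rho$, and let $J_i$ and $V_i$ be the mean and the variance of $Z-\mu N$ under $\PP_{i,\tau}$. As $r\to0$,
\[
\log g(te^{-\mu r};x(s+r))=\log g(t;x(s))+rJ+r^2V/2+o(r^2).
\]
By \eqref{prof2}, $\ip{\nu(\tau)}J=(1-\tau)\mu$. Apply \eqref{radius} and the subgradient inequality for $\nu(\tau)/(1-\tau)$ to obtain
\[
e^{-f(s+r)}-te^{-\mu r}\le(\rho-t)\exp\Big(-\mu r-\frac{r^2S_\nu(\tau,\mu)}{2(1-\tau)}+o(r^2)\Big).
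\]
Multiplying by $e^{\mu r}$ and comparing the terms in $r^2$, we get $S_\nu(\tau,\mu)\le f''(s)$.
\end{proof}

\section{The Variance of the Small Subtrees}

In this section, we prove the reverse inequality almost everywhere. This is the main step of the paper.

\begin{thm}\label{key}
For almost every $s$, every profile $\nu$ at $x(s)$ satisfies $S_\nu=f''(s)$.
\end{thm}

We need two lemmas. Write $\PP_i^{s,\eps}$ for the law $\PP_{i,e^{-\eps}}$ at the weight $x(s)$, and let
\[
v(s,\eps)=\eps\sum_{i\in\mathcal C}\E_i^{s,\eps}N,\qquad
W(s,\eps)=\eps\sum_{i\in\mathcal C}\Var_i^{s,\eps}(Z-\mu(s)N).
\]
The first lemma bounds these quantities along a sequence of scales.

\begin{lem}\label{scales}
Let $I$ be a compact interval. There is a constant $C\ge1$ such that for every $R\ge1$,
\begin{gather*}
\liminf_{\eps\to0}\big(v(s,\eps/2)+v(s,R\eps)\big)<C\qquad(s\in I),\\
\liminf_{\eps\to0}\int_I\big(v(s,\eps/2)+v(s,R\eps)+W(s,\eps)\big)\,ds<C.
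\end{gather*}
\end{lem}

\begin{proof}
Let $\Lambda(s,\eps)=\sum_{i\in\mathcal C}\log g_i(e^{-f(s)-\eps};x(s))$, so that $v=-\eps\,\partial_\eps\Lambda$. By Lemma \ref{growth}(iii), for each fixed $b>0$,
\begin{equation}\label{avg}
\int_\delta^1v(s,b\eps)\frac{d\eps}\eps\le dA\log\frac1\delta+O(1)\qquad(\delta\to0),
\end{equation}
locally uniformly in $s$. This gives the first assertion.

For almost every $s$ we have $\partial_s\Lambda=\sum_{i\in\mathcal C}\E_i^{s,\eps}(Z-\mu(s)N)$. The means of $Z$ and $N$ are locally Lipschitz in $s$, and $\mu$ is monotone. The product rule therefore gives the identity of measures
\[
\eps\,\partial_s^2\Lambda=W\,ds-v\,d\mu.
\]
Let $\chi\ge0$ be smooth, with compact support, and equal to $1$ on $I$. Then
\[
\int_IW\,ds\le\int\chi v\,d\mu+\eps\int\chi''\Lambda\,ds=\int\chi v\,d\mu+O\Big(\eps\log\frac1\eps\Big).
\]
Integrating \eqref{avg} against $ds$ on $I$ and against $\chi\,d\mu$, we find that the second lower limit is at most $dA(2|I|+\int\chi\,d\mu)$.
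\end{proof}

\begin{lem}\label{spread}
Let $B\ge1$, $0<c\le1$ and $R=8B/c$. There is $\gamma>0$, depending only on $B$ and $c$, with the following property. Suppose that $v(s,\eps/2)\le B$, $v(s,R\eps)\le B$ and $i\in\mathcal C$. If a random variable $Y\le N$ satisfies $\E_i^{s,\eps}(\eps Y)\ge c$, then $\eps Y$ lies in any given interval of length $\gamma$ with probability at most $1-\gamma$.
\end{lem}

\begin{proof}
Write $\PP=\PP_i^{s,\eps}$. The mean of $N$ decreases with $\eps$. Hence $\E(\eps N)\le2B$ and
\[
\log\E e^{\eps N/2}=\int_{\eps/2}^{\eps}\E_i^{s,\eps'}N\,d\eps'\le B,
\]
so that $\E(\eps N)^2\le8e^B$. Since $c/2\le\E(\eps N;\ \eps Y\ge c/2)$, the Cauchy--Schwarz inequality gives $\PP(\eps Y\ge c/2)\ge c^2e^{-B}/32$.

Under $\PP_i^{s,R\eps}$ the mean of $\eps N$ is at most $c/8$, so $\eps N\le c/4$ with probability at least $1/2$. The density of this law with respect to $\PP$ is $e^{-(R-1)\eps N}/\E e^{-(R-1)\eps N}$, which is at most $e^{2BR}$ by Jensen's inequality. Thus $\PP(\eps Y\le c/4)\ge e^{-2BR}/2$. An interval of length less than $c/4$ misses one of these two ranges of $\eps Y$.
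\end{proof}

We record a first consequence. For every profile,
\begin{equation}\label{varN}
\sum_i\nu_i(\tau)\Var_{i,\tau}N\longrightarrow\infty\qquad(\tau\to1).
\end{equation}
Indeed, take $B=C$, $c=1/(2dL)$ and $\tau=e^{-\eps}$, with small $\eps$ supplied by Lemma \ref{scales}. By \eqref{prof2}, some $i$ has $\nu_i(\tau)\E_{i,\tau}N\ge1/(2d)$. Then $\E_{i,\tau}(\eps N)\ge c$ by \eqref{prof1}, and $\nu_i(\tau)\ge\eps/(4dB)$. Lemma \ref{spread} with $Y=N$ gives $\Var_{i,\tau}(\eps N)\ge\gamma^3/4$. So the increasing function in \eqref{varN} is unbounded.

The idea of the next proof is that if $S_\nu<f''$, then two nearby weights give almost the same random derivation but impose two different linear constraints on it. Together these constraints contradict Lemma \ref{spread}.

\begin{proof}[Proof of Theorem \ref{key}]
Suppose that the theorem fails. By Lemma \ref{upper}, there are an interval $I$ of length $1$, a number $0<\eta<1$, and a set $E\subset I$ of outer measure greater than $\eta$, such that for $s\in E$ the derivative $H(s)=\mu'(s)$ exists and some profile $\nu=\nu^s$ satisfies
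\[
S_\nu+\eta\le H(s)\le1/\eta .
\]
Take $C$ from Lemma \ref{scales}, and put $B=4C/\eta$ and $c=\eta^2/(2dL)$. Take $R$ and $\gamma$ from Lemma \ref{spread}, and put $\beta=\gamma/(4\sqrt B)$. Let $\kappa>0$ be small in terms of these constants.

Outer measure is continuous along increasing unions. So we may shrink $E$, keeping its outer measure above $\eta$, and fix $\tau<1$ and $r_0>0$ such that for $s\in E$,
\begin{equation}\label{egorov}
S_\nu-S_\nu(\tau,\mu(s))\le\kappa,\qquad|\mu(s+r)-\mu(s)-H(s)r|\le\kappa r\quad(0<r\le r_0).
\end{equation}
Last, choose a small $\eps$ for which the integral in Lemma \ref{scales} is less than $C$. All derivations below are cut at $\tau$.

\smallskip\noindent{\it Step 1: two weights.}
Divide $I$ into equal cells of length $\ell\in[\beta\sqrt\eps/2,\beta\sqrt\eps]$. Remove from $E$ the points where $v(s,\eps/2)+v(s,R\eps)>B$, and the cells on which the integral of $W$ exceeds $B\ell$. What remains has outer measure greater than $\eta/2$.

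For a remaining point $s$, let $J_j(s)$ and $V_j(s)$ be the mean and the variance of $Z-\mu(s)N$ under $\PP_{j,\tau}$ at $x(s)$. Set
\[
Y_s=N-\ip{V(s)}M/H(s)\le N .
\]
By \eqref{prof1} and \eqref{prof2},
\[
\sum_i\nu_i(e^{-\eps})\E_i^{s,\eps}Y_s=e^{-\eps}-\frac{S_\nu(\tau,\mu(s))}{H(s)}\ge\frac{\eta^2}2 .
\]
Choose $i=i(s)\in\mathcal C$ whose term is at least $\eta^2/(2d)$. Since $\nu_i(e^{-\eps})\le L\eps$ and $\E_i^{s,\eps}(\eps N)\le2B$, we obtain
\begin{equation}\label{choice}
\E_i^{s,\eps}(\eps Y_s)\ge c,\qquad\nu_i(e^{-\eps})\ge\frac{\eta^2\eps}{4dB}.
\end{equation}
By the pigeonhole principle, one cell contains two remaining points $s<s'$ with the same index $i$ and with $r=s'-s\ge\eta\ell/(2d)$. Write $\PP$ and $\PP'$ for $\PP_i^{s,\eps}$ and $\PP_i^{s',\eps}$.

\smallskip\noindent{\it Step 2: the two laws are close.}
As a function of $\sigma$, the probability of a cut derivation under $\PP_i^{\sigma,\eps}$ is proportional to $e^{\sigma Z-f(\sigma)N}$. Its logarithmic derivative is $Z-\mu(\sigma)N$ minus the mean of this variable. Hence, for every event $\Omega$,
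\begin{equation}\label{tv}
|\PP(\Omega)-\PP'(\Omega)|\le\int_s^{s'}\sqrt{W(\sigma,\eps)/\eps}\,d\sigma\le\ell\sqrt{B/\eps}\le\gamma/4 .
\end{equation}

\smallskip\noindent{\it Step 3: two constraints.}
Let $\Xi=\ip{J(s)}M-\mu(s)K$, which is the conditional mean of $Z-\mu(s)N$ under $\PP$ given $(K,M)$. Define $\Xi'$ in the same way from $s'$. By \eqref{total}, \eqref{egorov} and \eqref{choice}, the variances of $\Xi$ under $\PP$ and of $\Xi'$ under $\PP'$ are at most $4dB\kappa/(\eta^2\eps)$. Since $r\ge\eta\beta\sqrt\eps/(4d)$,
\begin{equation}\label{small}
\Var_{\PP}(\eps\Xi/r),\ \ \Var_{\PP'}(\eps\Xi'/r)\ \le\ \frac{64d^3B\kappa}{\eta^4\beta^2}.
\end{equation}

\smallskip\noindent{\it Step 4: their difference.}
Here the implied constants may depend on $\tau$, but not on $\eps$. Write $H=H(s)$ and $\mu(s')-\mu(s)=(H+\delta)r$, where $|\delta|\le\kappa$. Since $f(s')-f(s)=\mu(s)r+O(r^2)$, Taylor's formula gives
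\[
J_j(s')=J_j(s)+rV_j(s)-(H+\delta)r\,\E_{j,\tau}N+O(r^2),
\]
with the mean taken at $x(s)$. Put $\bar N=\E(N\mid K,M)=K+\sum_jM_j\E_{j,\tau}N$. Then
\[
(\Xi-\Xi')/r=HY_s+H(\bar N-N)+\delta\bar N+O(r|M|).
\]
Under $\PP$ we have $\E(\eps\bar N)\le2B$, $\E|M|=O(1/\eps)$ and $\E(\bar N-N)^2=O(\E|M|)$. Therefore
\begin{equation}\label{diff}
\E\big|\eps(\Xi-\Xi')/r-H\eps Y_s\big|\le2B\kappa+O(\sqrt\eps).
\end{equation}

Consider the following three events: $\eps\Xi/r$ is within $\eta\gamma/6$ of its mean under $\PP$; $\eps\Xi'/r$ is within $\eta\gamma/6$ of its mean under $\PP'$; the absolute value in \eqref{diff} is at most $\eta\gamma/6$. If $\kappa$ and then $\eps$ are small enough, \eqref{small} and \eqref{diff} show that each fails with probability less than $\gamma/4$, the second one under $\PP'$ and the others under $\PP$. By \eqref{tv}, all three hold with $\PP$-probability greater than $1-\gamma$. Since $H\ge\eta$, they force $\eps Y_s$ into a fixed interval of length $\gamma$. In view of \eqref{choice}, this contradicts Lemma \ref{spread}.
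\end{proof}

\section{The Gaussian Law}

In this section, we pass to derivations of a fixed length. Choose a derivation of length $n$ from $Q$ with probability proportional to its value, so that its statistic is $Z_n$. Fix $0<\tau<1$. Let $K$ be an independent binomial variable with parameters $n$ and $1-\tau$, and let $x^M$ be the monomial reached after $K$ steps.

\begin{lem}\label{lln}
For every $\delta>0$, the probability that $(K/n,M/n)$ is at distance more than $\delta$ from $\{1-\tau\}\times\mathcal N(\tau)$ is exponentially small in $n$.
\end{lem}

\begin{proof}
Only $M$ needs attention. Let $t=\tau\rho$. By the Leibniz formula,
\[
\sum_n\frac{D^n(Q)(\zeta\rho)^n}{n!}\,\E e^{\ip\theta M}=Q\Big(g\big(\zeta(\rho-t);e^\theta g(\zeta t;x)\big)\Big).
\]
For $\zeta$ near $1$, this converges when $\zeta(\rho-t)<\rho(e^\theta g(\zeta t;x))$. Let $\psi(\theta)$ be the maximum of $\ip\nu\theta$ over $\nu\in\mathcal N(\tau)$. The flow for time $(\zeta-1)t$ commutes with multiplication by $e^\theta$ up to an error $O(|\theta||\zeta-1|)$, and $\rho$ is locally Lipschitz. So, by \eqref{radius} and the convexity of $F$,
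\[
\rho(e^\theta g(\zeta t;x))=\rho-\zeta t-\rho\,\psi(\theta)+o(|\theta|)\qquad(\theta\to0,\ \zeta\to1).
\]
The series thus has radius at least $1-\psi(\theta)-o(|\theta|)$. By Lemma \ref{growth}(i),
\[
\limsup_n\frac1n\log\E e^{\ip\theta M}\le\psi(\theta)+o(|\theta|).
\]
Markov's inequality, applied to a small multiple of $\theta$, shows that $\ip\theta M/n>\psi(\theta)+\delta'$ has exponentially small probability for every $\delta'>0$. Since $M/n$ is bounded and $\mathcal N(\tau)$ is compact and convex, finitely many $\theta$ suffice.
\end{proof}

The next lemma is a conditional limit theorem of a classical type; see Holst \cite{Holst}. Put $S_\nu^*(\tau)=\min_\lambda S_\nu(\tau,\lambda)$.

\begin{lem}\label{cond}
There are numbers $c_n(K,M)$ with the following property. Along any sequence of values with $K/n\to1-\tau$ and $M/n\to\nu(\tau)$ for a profile $\nu$, the conditional law of $(Z_n-c_n(K,M))/\sqrt n$ tends to the centered Gaussian law of variance $S_\nu^*(\tau)$.
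\end{lem}

\begin{proof}
For any $\tau_n\in(0,1)$, take independent derivations, $M_j$ of them with law $\PP_{j,\tau_n}$. Given $(K,M)$, the law of $Z_n$ is that of their total statistic, conditioned on total length $n-K$. By \eqref{prof2}, some $j$ with $P_j\neq0$ has $\nu_j(\tau)>0$, and for this $j$ the mean length increases strictly with the parameter. So we can choose $\tau_n\to\tau$ such that the mean total length is $n-K$. Let $c_n$ be the mean total statistic, and let $\hat Z$ and $\hat N$ be the centered totals. Then
\begin{equation}\label{fourier}
\E\big(e^{\ii u\hat Z/\sqrt n};\ \hat N=0\big)=\frac1{2\pi\sqrt n}\int_{|v|\le\pi\sqrt n}\E e^{\ii(u\hat Z+v\hat N)/\sqrt n}\,dv .
\end{equation}
The integrand tends to $\exp(-\frac12\sum_j\nu_j(\tau)\Var_{j,\tau}(uZ+vN))$. If a rule $(j,a)$ has increment $\delta$, then the empty derivation and the derivation consisting of this rule have probabilities bounded below. Hence
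\begin{equation}\label{aper}
\big|\E_{j,\tau_n}e^{\ii(\theta_1Z+\theta_2N)}\big|\le e^{-c(1-\cos(\theta_1\delta+\theta_2))}
\end{equation}
for some $c>0$. For fixed $u$, the integrand in \eqref{fourier} is therefore $O(e^{-c'v^2})$. By dominated convergence, the quotient of \eqref{fourier} by its value at $u=0$ tends to $\exp(-u^2S_\nu^*(\tau)/2)$.
\end{proof}

The variance of $Z_n$ is at least its mean conditional variance. So the two lemmas, with Fatou's lemma and the compactness of $\mathcal N(\tau)$, give $\liminf\Var Z_n/n\ge\min_\nu S_\nu^*(\tau)$. The sublevel sets of $(\nu,\lambda)\mapsto S_\nu(\tau,\lambda)$ are compact and decrease with $\tau$. Consequently
\begin{equation}\label{lower}
\liminf_n\frac{\Var Z_n}n\ \ge\ \lim_{\tau\to1}\min_\nu S^*_\nu(\tau)\ =\ \inf_{\nu,\lambda}\ \lim_{\tau\to1}S_\nu(\tau,\lambda).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
The existence and convexity of $f$ were shown in Lemma \ref{growth}. Let $V_n(s)=\Var Z_n/n$ at the weight $x(s)$. If $S_\nu<\infty$, then by \eqref{varN} the last limit in \eqref{lower} is infinite for $\lambda\ne\mu(s)$. So Theorem \ref{key} gives
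\begin{equation}\label{liminf}
\liminf_nV_n(s)\ge f''(s)\quad\text{for almost every }s.
\end{equation}
Now $V_n$ is the second derivative of $n^{-1}\log(D^n(Q)(x(s))/n!)$, and these convex functions tend to $f$. Thus $V_n\,ds$ tends vaguely to $d\mu$, which is the sum of $f''ds$ and a singular measure. By Taylor's formula,
\[
\log\E\exp\Big(u\frac{Z_n-\E Z_n}{\sqrt n}\Big)=\frac{u^2}2\tilde V_n(s),\qquad
\tilde V_n(s)=2\int_0^1(1-r)V_n\Big(s+\frac{ru}{\sqrt n}\Big)dr.
\]
It suffices to prove that $\tilde V_n\to f''$ in measure for each $u$, since $\tilde V_n=V_n$ for $u=0$.

By \eqref{liminf} and dominated convergence, $(f''-V_n)_+\to0$ locally in $L^1$. Translation is continuous in $L^1$, so the same holds for $(f''-\tilde V_n)_+$. Also, $\tilde V_n\,ds$ tends vaguely to $d\mu$. If $\Gamma$ is a compact set on which the singular measure vanishes, it follows that $\limsup\int_\Gamma\tilde V_n\le\int_\Gamma f''$. Hence
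\[
\int_\Gamma|\tilde V_n-f''|=\int_\Gamma(\tilde V_n-f'')+2\int_\Gamma(f''-\tilde V_n)_+\longrightarrow0 .
\]
Such sets $\Gamma$ fill a bounded interval up to arbitrarily small measure. This proves the convergence.

Let $G$ be strongly connected. By \eqref{prof1} and \eqref{prof2}, every profile has $\nu_j(\tau)>0$ for all $j$ with $P_j\ne0$. If $f''(s)=0$, Lemma \ref{upper} shows that $Z-\mu N$ is constant under each of these laws $\PP_{j,\tau}$. Comparing derivations of lengths $0$ and $1$, we see that every increment equals $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Fix $s$ and $\tau$. Let $(K/n,M/n)$ lie in a small neighborhood of $\{1-\tau\}\times\mathcal N(\tau)$. Then $M_j\ge cn$ whenever $P_j\neq0$, and the parameter $\tau_n$ in the proof of Lemma \ref{cond} exists and stays near $\tau$. The evaluation of \eqref{fourier} at $u=0$ gives $\PP(\hat N=0)\ge c/\sqrt n$, uniformly in this neighborhood.

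The vectors $(\delta,1)$, where $\delta$ runs over the increments, generate $\mathbb Z^2$. So \eqref{aper} bounds the characteristic function of $(\hat Z,\hat N)$ by $e^{-c'n(\theta_1^2+\theta_2^2)}$ on $[-\pi,\pi]^2$. Integrating over $\theta_2$, dividing by $\PP(\hat N=0)$ and using Lemma \ref{lln}, we get
\[
|\E e^{\ii\theta Z_n}|=O(e^{-c''n\theta^2})\qquad(|\theta|\le\pi).
\]
By Theorem \ref{main}, every subsequence has a further subsequence along which, for almost every $s$, the moment generating functions converge for all rational $u$. Along it, $(Z_n-\E Z_n)/\sqrt n$ tends to the Gaussian law of variance $f''(s)>0$. Fourier inversion and dominated convergence show that the supremum in the theorem tends to zero there. This implies convergence in measure.
\end{proof}

\section{Individual Weights}

In this section, we give a criterion at a single weight, and then show that the mode of convergence in Theorem \ref{main} cannot be improved to convergence almost everywhere.

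We call $G$ {\it homogeneous} if there are numbers $\alpha_i>0$ such that $\ip a\alpha=\alpha_i+1$ for every rule $(i,a)$. A weight is then {\it regular} if $g_i(t)\asymp(\rho-t)^{-\alpha_i}$ for all $i$ as $t\to\rho$.

\begin{thm}\label{regular}
Let $G$ be homogeneous and strongly connected, with all $P_i\ne0$, and let $Q$ be a variable. At a regular weight there is exactly one profile $\nu$, and $\Var Z_n/n\to S_\nu\in[0,\infty]$. If $S_\nu<\infty$, then $(Z_n-\mu n)/\sqrt n$ tends to the centered Gaussian law of variance $S_\nu$. In particular, this happens at every regular weight $x(s)$ where $f''(s)$ exists.
\end{thm}

For balanced urns at the weight $(1,\ldots,1)$, this is the known Gaussian law for small urns \cite{Janson}.

\begin{proof}
Homogeneity excludes a cycle of linear rules, so some rule has degree at least two and $G$ is expansive. We have the scaling relation
\begin{equation}\label{scaling}
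g_i\big(t;(b^{\alpha_j}x_j)_j\big)=b^{\alpha_i}g_i(bt;x)\qquad(b>0).
\end{equation}
So we may assume that $\rho=1$. Write $\tau=t=1-\eps$ and $\ell_i=g_i'/g_i$. Then $\ell_i\asymp1/\eps$ and $\ip\nu\ell=1$.

\smallskip\noindent{\it Step 1: the profile.}
The weight $(\eps^{\alpha_i}g_i(t))_i$ stays in a compact set. By \eqref{scaling} and strong connectivity, the entries of $T(t+\eps/2,t)$ lie between two positive constants. Hence $\nu_i(t)\asymp\eps$. Such matrices contract Hilbert's projective metric uniformly \cite{Birkhoff}, so the rows of $T(t',t)$ become proportional as $t'\to1$. Since $T(t',t)\ell(t)=\ell(t')$, it follows from \eqref{prof1} that
\begin{equation}\label{mix}
T(t',t)_{ij}/\ell_i(t')\longrightarrow\nu_j(t)\qquad(t'\to1).
\end{equation}
Thus the profile is unique, and $F$ is differentiable at this weight. Write $S=S_\nu$.

\smallskip\noindent{\it Step 2: real estimates.}
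Suppose that $S_\nu(t,\lambda)$ is bounded in $t$. Let $J_i(t)=\E_{i,t}(Z-\lambda N)$, $r_{i,a}=c_{i,a}g^a/g_i$ and $\Delta_{i,a}=\ip aJ-J_i-\lambda$. Differentiating the equation satisfied by $\log g(te^{-\lambda r};xe^{rh})$ twice at $r=0$, and using \eqref{prof1}, we get
\[
J_i'=\sum_ar_{i,a}\Delta_{i,a},\qquad\partial_tS_\nu(t,\lambda)=\sum_{i,a}\nu_ir_{i,a}\Delta_{i,a}^2 .
\]
By the Cauchy--Schwarz inequality, $|J_i'|^2=O(\eps^{-2}\partial_tS_\nu)$, and a second application gives $J=o(\eps^{-1/2})$. Then $\mu-\lambda t=\ip\nu J\to0$, so $\lambda=\mu$. By \eqref{lower}, $S_\nu^*(\tau)\to S$ and $\liminf\Var Z_n/n\ge S$. This settles the case $S=\infty$.

Assume that $S<\infty$ and $\lambda=\mu$. Let $V_i(t)=\Var_{i,t}(Z-\mu N)$. The law of total variance and \eqref{total} give
\[
0\le V_i(t')-(T(t',t)V(t))_i\le(S-S_\nu(t,\mu))/\nu_i(t').
\]
With \eqref{mix}, this yields $V_i/\ell_i\to S$. Define the power series
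\[
\Phi_i=g_i\,\E_{i,t}(Z-\mu N),\qquad\Psi_i=g_i\,\E_{i,t}\big((Z-\mu N)^2-SN\big).
\]
We have shown that for real $t\to1$,
\begin{equation}\label{est}
\Phi_i=o(|1-t|^{-\alpha_i-1/2}),\qquad\Psi_i=o(|1-t|^{-\alpha_i-1}).
\end{equation}

\smallskip\noindent{\it Step 3: complex estimates.}
Under $\PP_{i,1-\eps}$, the variable $\eps N$ has bounded moments, since $g_i^{(k)}=O(\eps^{-\alpha_i-k})$. Its variance is bounded below by Lemma \ref{spread}. So there are small $\theta,\delta>0$ such that, for all small $\eps$, the points $t_*=(1-\eps)e^{\pm\ii\theta\eps}$ satisfy
\[
|g_i(t_*)|\le(1+2\delta)^{-\alpha_i}g_i(1-\eps)\qquad(1\le i\le d).
\]
By \eqref{flow} and \eqref{scaling}, the Taylor series of $g_i$ at $t_*$ converges and is $O(\eps^{-\alpha_i})$ for $|t-t_*|\le(1+\delta)\eps$. For any $\zeta\ne1$ on the unit circle we have $|g_i(\zeta/2)|<g_i(1/2)$, and the same argument continues $g$ past $\zeta$. Thus $g_i$ is analytic and $O(|1-t|^{-\alpha_i})$ in a domain
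\[
\{t\ne1:\ |t|<1+\delta',\ |\arg(t-1)|>\pi/2-\delta'\}.
\]
The series $\Phi$ and $\Psi$ extend to this domain, because they solve the linear systems
\begin{align*}
\Phi'&=P'(g)\Phi-\mu P(g),\\
\Psi'&=P'(g)\Psi+P''(g)(\Phi,\Phi)-2\mu P'(g)\Phi+(\mu^2-S)P(g).
\end{align*}
On the arc $|1-t|=\eps$, multiply the $i$-th coordinates by $\eps^{\alpha_i}$. Then $P(g)$, $P'(g)$ and $P''(g)$ become $O(1/\eps)$, while the arc has length $O(\eps)$. By Gronwall's inequality, \eqref{est} holds throughout the domain.

By the transfer theorem \cite{FO}, a bound $O(|1-t|^{-\beta})$ in such a domain gives coefficients $O(n^{\beta-1})$, and likewise with $o$. Writing $b_{i,n}=[t^n]g_i$, we obtain
\begin{equation}\label{transfer}
b_{i,n}=O(n^{\alpha_i-1}),\qquad b_{i,n+1}-b_{i,n}=O(n^{\alpha_i-2}),\qquad[t^n]\Psi_i=o(n^{\alpha_i}).
\end{equation}

\smallskip\noindent{\it Step 4: a lower bound.}
By \eqref{transfer}, every sequence of $n$ has a subsequence along which the functions $n^{1-\alpha_i}b_{i,\lfloor rn\rfloor}$ converge locally uniformly to continuous functions $\phi_i(r)\geq 0$ on $(0,\infty)$. Dominated convergence gives
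\[
\int_0^\infty e^{-ur}\phi_i(r)\,dr\asymp u^{-\alpha_i},\qquad r\phi_i(r)=\sum_ac_{i,a}\,(\phi_1^{*a_1}*\cdots*\phi_d^{*a_d})(r).
\]
By the first relation, each open set $O_i=\{\phi_i>0\}$ accumulates at $0$. By the second, $O_j\subset O_i$ whenever $x_j$ occurs in $P_i$. So all the $O_i$ coincide, and a rule of degree at least two shows that this set is closed under addition. An open additive semigroup of $(0,\infty)$ that accumulates at $0$ is all of $(0,\infty)$. Thus $\phi_i(1)>0$, and so $b_{i,n}\asymp n^{\alpha_i-1}$.

\smallskip\noindent{\it Step 5: the limit law.}
For $Q=x_i$ we now have
\[
\E(Z_n-\mu n)^2=Sn+[t^n]\Psi_i/b_{i,n}=Sn+o(n).
\]
Hence $\Var Z_n/n\to S$, and every subsequential limit law of $(Z_n-\mu n)/\sqrt n$ has second moment at most $S$. By Lemmas \ref{lln} and \ref{cond}, such a law is the convolution of the centered Gaussian law of variance $S_\nu^*(\tau)$ with another law. The second moment of the latter is at most $S-S_\nu^*(\tau)$, which tends to zero as $\tau\to1$. The last assertion follows from Lemma \ref{upper}.
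\end{proof}

Here are three cases in which every weight is regular, so that the Gaussian law holds along the full sequence for almost every $s$.

First, take the grammar of Theorem \ref{fu}. The function $\sigma=\gen(w+y,t)$ satisfies $\sigma'=(\sigma^2-\delta^2)/2$, while $w-y$ is constant and $\gen(z/x,t)=(z/x)e^{(w-y)t}$. So all four generating functions have the order $(\rho-t)^{-1}$. Here $\rho=\int_{w+y}^\infty2\,d\sigma/(\sigma^2-\delta^2)$ is analytic, and we recover the Gaussian law at every weight.

Second, take the grammar of Theorem \ref{cyc}. It counts increasing binary trees, and hence permutations, by the right depths of the external leaves modulo $d$. After a change of time, $g/\sum g_i$ solves the hypercycle equation, whose interior orbits stay away from the boundary of the simplex \cite[Chapter 12]{HS}. So all the $g_i$ have the order $(\rho-t)^{-1}$. For $d\ge7$, the Gaussian law thus fails at $(1,\ldots,1)$ but holds at almost every weight.

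Third, let the $P_i$ be forms of a common degree $k\ge2$ with all coefficients positive. Then $g_i'\asymp(\sum g_j)^k$, and again every weight is regular. This class contains the vector fields mentioned in the introduction. Let $R_1,\ldots,R_d$ be forms of degree $m\ge1$ with sum zero, such that $R_i>0$ on the face $x_i=0$ of the simplex. Put $\sigma=\sum x_j$ and $P_i=(R_i+Cx_i\sigma^{m-1})\sigma^l$. For large $C$ the first factor is positive on the simplex, so by P\'olya's theorem \cite[Section 2.24]{HLP} all coefficients of $P_i$ are positive for large $l$. The vector $g/\sum g_i$ then follows the orbits of $R$.

We now show that some hypothesis is needed for convergence almost everywhere.

\begin{thm}\label{sharp}
Let $Q=u+v$, and let $G$ be the expansive grammar
\[
y\to y^2,\quad a\to yb,\quad b\to yc,\quad c\to ya,\quad u\to ay^7u,\quad v\to by^7v .
\]
At every weight where $a,b,c$ are not all equal, the sequence $(X_n-\E X_n)/\sqrt n$ is not tight.
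\end{thm}

By Fubini's theorem, there are then $p$ and $h$ for which the pointwise version of Theorem \ref{main} fails on a set of $s$ of positive measure.

\begin{proof}
Let $Y=1/(1-yt)$ and $\omega=e^{2\pi\ii/3}$. For $j=0,1,2$, put
\[
E_j=\sum_{m\equiv j\ (\mathrm{mod}\ 3)}\frac{(\log Y)^m}{m!},\qquad I_j=y^6\int_1^YY^5E_j\,dY\sim\frac{y^6Y^7}{21}.
\]
Then $\gen(a,t)=aE_0+bE_1+cE_2$, and cyclically for $b$ and $c$. Hence
\[
\gen(u,t)=ue^{aI_0+bI_1+cI_2},\qquad\gen(v,t)=ve^{bI_0+cI_1+aI_2}.
\]
Let $\Theta=I_0+\omega I_1+\omega^2I_2=y^6(Y^{6+\omega}-1)/(6+\omega)$, so that $|\Theta|\asymp Y^{11/2}$. The difference of the two exponents is $\operatorname{Re}(\beta\Theta)$ for some $\beta\ne0$, and is unbounded in both directions. So $D^n(u)-D^n(v)$ changes sign infinitely often. Every rule raises the degree, so the ratios of consecutive terms in both sequences have the order $n$. Thus $D^n(u)\asymp D^n(v)$ along an infinite sequence of $n$.

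Let $X_a,X_b,X_c$ be the exponents of $a,b,c$, and put $U=X_a/a+\omega X_b/b+\omega^2X_c/c$. Under the Boltzmann law from $u$, these exponents are independent Poisson variables with means $O(Y^7)$, and $\E U=\Theta$. Therefore, for fixed $\delta>0$,
\begin{equation}\label{poisson}
\PP(|U-\Theta|>\delta|\Theta|)=O(e^{-c_1Y^4})\quad\text{with }c_1>0.
\end{equation}
Moreover, $\E N\sim(a+b+c)y^6Y^8/3$ and $\Var N=O(Y^9)$. Choose $t$ such that $\E N+2\sqrt{\Var N}=n-1$. With probability at least $3/4$, we have $1\le n-N=O(Y^{9/2})$. The relation $\gen'(u,t)=\gen(ay^7,t)\gen(u,t)$ gives
\[
n\,\PP(N=n)\ge c_2\sum_{j\ge1}(1-1/Y)^j\,\PP(N=n-j)\ge e^{-O(Y^{7/2})}.
\]
Comparing with \eqref{poisson}, we see that $U/\Theta\to1$ in probability for derivations of length $n$ from $u$. In the same way, $U/\Theta\to\omega$ for derivations from $v$. The two values of $Y$ used here are asymptotically equal, and so are the two values of $\Theta$.

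Along the sequence of $n$ found above, each starting letter has probability bounded away from zero. So $U/\Theta$ is near $1$ and near $\omega$ with probabilities bounded away from zero. Since $|\Theta|\asymp n^{11/16}$, no centering makes $X_n/\sqrt n$ tight.
\end{proof}

The grammar in Theorem \ref{sharp} is not strongly connected. We do not know whether the convergence in Theorem \ref{main} holds almost everywhere for every strongly connected expansive grammar.

\end{document}
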